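# Non-Asymptotic Behavior of the Likelihood Ratio of a Markov Chain: Wilks' Theorem without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-likelihood ratio $\Lambda_n$ computed from one trajectory of an arbitrary finite Markov chain with $r$ free parameters. We couple $\Lambda_n$ with a $\chi^2_r$ random variable so that, with probability at least $1-e^{-t}$, the two differ by at most $C(R_n+\log 4r+t)$. Here $C$ is an absolute constant, and $R_n$ is the sum of the reciprocals of the observed transition counts, an unobserved transition contributing $\log 4r$. The chain need not be stationary, irreducible or mixing. It follows that Wilks' approximation holds whenever $R_n=o_P(\sqrt r)$. For balanced counts this reads $r^{3/2}/n\to0$, a threshold that we show to be sharp. We also give a bound with explicit constants, and we extend the high-dimensional result to tests of the Markov order and of directed information.

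## 1. Introduction

Tests of fit, tests of the Markov order and the plug-in test for directed information all rest on the log-likelihood ratio (LLR) of a Markov chain. Let $L_n(\theta)$ be the log-likelihood of $n$ transitions, given the initial state, in a model with $r$ free parameters and true value $\theta^0$. The basic quantity is
$$\Lambda_n\triangleq 2\Big[\max_\theta L_n(\theta)-L_n(\theta^0)\Big]. \tag{1}$$
For a fixed ergodic chain, $\Lambda_n$ converges in law to $\chi_r^2$. This extension of Wilks' theorem [2] is classical [3, 4], and Kontoyiannis and Skoularidou [5] derived its counterpart for directed information. These limits do not say how long a trajectory must be.

Much more is known for independent samples. Molavipour, Bassi and Skoglund [1] gave an explicit bound on the error of the $\chi^2$ approximation for a discrete distribution. They obtained the sufficient condition $r^6/n\to0$ and proposed dependent samples as the next problem. Bounds for smooth test functions appear in [6, 7], faster rates for fixed $r$ in [8], and concentration around the mean in [9, 10]. The scale $r^{3/2}/n$ is familiar from the work of Morris [11] and Portnoy [12].

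For Markov chains, the number of observations of each row of the transition matrix is random and depends on those observations. Deviation bounds suited to order estimation are given in [13, 14], and estimation without mixing assumptions is studied in [15]. We know of no earlier $\chi^2$ approximation that is uniform over chains, or that reaches the scale $r^{3/2}/n$ for general chains.

Our main contribution is such an approximation. Its error depends only on the observed counts, so it can be assessed from the data. We first couple the counts with independent Gaussian variables, using the combinatorics behind Whittle's formula [16, 17]. A termwise comparison then gives an error of order $\sqrt{rR_n}$, which requires $n\gg r^2$. The main work is to show that the termwise errors cancel down to order $R_n$, even when the visit counts do not concentrate. For this we use a change of measure that shifts each count by a fraction of an observation.

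Section 2 describes the model and the coupling. The results are stated in Section 3, and the main theorem is proved in Section 4. Section 5 gives comparisons and examples. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

Logarithms are natural, $[i:j]=\{i,\dots,j\}$, and $\mathrm{kl}(u,p)$ is the binary relative entropy. The standard normal density and cdf are $\phi$ and $\Phi$. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. For $N\ge0$ and $\mu>0$, let
$$g(N,\mu)\triangleq2[N\log(N/\mu)-N+\mu].$$

### 2.2. Model Definition

A *source* is a finite directed graph, with loops and parallel edges allowed. Each state $x$ has a nonempty set $\mathcal E_x$ of outgoing edges, with probabilities $\theta^0_e>0$ that sum to one. We observe $n$ steps of the resulting random walk from an arbitrary initial law. Put
$$\mathcal E=\bigcup_x\mathcal E_x,\qquad r_x=|\mathcal E_x|-1,\qquad r=\sum_xr_x\ge1,\qquad \lambda=\log 4r .$$
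A source with one state is the model of [1]. A chain of order $k$ on $A$ symbols with positive transition probabilities is a source with $r=A^k(A-1)$.

### 2.3. ML Estimation

Let $N_e$ count the traversals of $e$, and let $N_x=\sum_{e\in\mathcal E_x}N_e$. The maximum likelihood estimate of $\theta_e$ is $N_e/N_x$. Hence $\Lambda_n=\sum_x\Lambda_{n,x}$, where
$$\Lambda_{n,x}=2\sum_{e\in\mathcal E_x}N_e\log\frac{N_e}{N_x\theta^0_e}$$
and terms with $N_e=0$ vanish. With $1/0=\infty$, define
$$R_n\triangleq\sum_{x:\,r_x\ge1}\ \sum_{e\in\mathcal E_x}\min\Big\{\frac1{N_e},\lambda\Big\}. \tag{2}$$

List $\mathcal E_x$ as $e_1,\dots,e_{r_x+1}$. A step from $x$ can be generated by asking "is it $e_1$?", "is it $e_2$?", and so on, until the edge is determined. We call the question $j=(x,i)$, $i\in[1:r_x]$, a *switch*. There are $r$ switches. The probability of the answer 1 (yes), and the numbers of answers 1 and 0, are
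$$p_j=\frac{\theta^0_{e_i}}{\sum_{l\ge i}\theta^0_{e_l}},\qquad a_j=N_{e_i},\qquad b_j=\sum_{l>i}N_{e_l}.$$
Put $q_j=1-p_j$ and $m_j=a_j+b_j$. Let $\tau_j\in\{0,1\}$ be the last answer given at $j$, and let
$$s_j=\operatorname{sgn}(a_j-m_jp_j)\sqrt{2m_j\,\mathrm{kl}(a_j/m_j,p_j)} .$$
If $m_j=0$, set $\tau_j=s_j=0$. The chain rule for relative entropy gives $\Lambda_{n,x}=\sum_is_{(x,i)}^2$.

A switch is *regular* if $a_jb_j>0$. In that case define
$$\rho_j=\frac1{a_j}+\frac1{b_j},\qquad \ell_j=\log\frac{a_jq_j}{b_jp_j},$$
and otherwise put $\rho_j=\ell_j=0$. Let $z$ be the number of zeros among the $2r$ counts $a_j,b_j$. Since $b_{(x,i)}\ge N_{e_{i+1}}$ and $\lambda>1$,
$$\rho_j\le R_n,\qquad \sum_j\rho_j+\lambda z\le2R_n. \tag{3}$$

### 2.4. Coupling with Gaussian Variables

We condition on the initial state. Each of the $2r$ possible answers is an *arc* pointing to the switch consulted next, or to any switch if the source never branches again. The number of steps determined by the answers so far is a nondecreasing function of the arc counts. We stop as soon as this number is at least $n$. (If no switch is consulted at all, the lemmas below are trivial.)

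The *record* of the stopped walk consists of the arc counts, the vector $\tau$, and the final arc $f$. Its *type* $\sigma$ consists of $f$ and the set of arcs with count zero.

The walk can be driven by *stacks*: each switch has an infinite sequence of binary cards, read one per consultation. Independent Bernoulli$(p_j)$ cards give the source. The next lemma is a form of the classical last-exit argument [16, 17, 18].

**Lemma 1.**

(i) *Given possible arc counts and final arc, the set $\mathcal T_\sigma$ of vectors $\tau$ that complete them to a possible record depends only on the type $\sigma$.*

(ii) *Stacks produce a given possible record if and only if, for every $j$ with $m_j\ge1$, the first $m_j$ cards contain $a_j$ ones and the $m_j$-th card is $\tau_j$.*

*Proof.* See Appendix A. ∎

Suppose that the stacks are random and independent of one another. Let $F_j(m,i)$ be the probability of at most $i$ ones among the first $m$ cards of stack $j$. By Lemma 1, a possible record has probability $\prod_{j:m_j\ge1}J_j$, where, dropping the index $j$,
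$$J=\begin{cases}F(m-1,a-1)-F(m,a-1),&\tau=1,\\ F(m,a)-F(m-1,a-1),&\tau=0.\end{cases} \tag{4}$$

We use a one-parameter family of stacks. Let $G(\alpha,\beta)=\Pr\{\mathrm{Beta}(\alpha,\beta)>p\}$. For $|h|\le3/4$ define
$$F^h(m,i)=G(i+1-h,\ m-i+h),\qquad 0\le i<m, \tag{5}$$
with $F^h=0$ for $i<0$ and $F^h=1$ for $i\ge m$. Since $G$ increases in $\alpha$ and decreases in $\beta$,
$$F^h(m+1,i)\le F^h(m,i)\le F^h(m+1,i+1).$$
For a single uniform variable $U^*$, the quantiles $\min\{i:F^h(m,i)\ge U^*\}$ therefore increase by 0 or 1 with $m$. Their increments form the *$h$-stack*, whose distribution functions are $F^h$. Note that $F^0(m,\cdot)$ is the binomial cdf.

**Lemma 2.** *Let $V_j$ be independent uniform variables on $(0,1)$, independent of the source. Put $U_j=V_j$ if $m_j=0$, and otherwise*
$$U_j=F_j^0(m_j-1,a_j-1)+\Big(\frac{b_j}{m_j}-\tau_j\Big)V_j\binom{m_j}{a_j}p_j^{a_j}q_j^{b_j}. \tag{6}$$
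*Then the $U_j$ are independent and uniform, and $F^0_j(m_j,a_j-1)\le U_j\le F^0_j(m_j,a_j)$.*

*Proof.* By (4), independent 0-stacks give the record the same law as the source does. By Lemma 1(ii), they produce a given record exactly when $(U_j^*)$ lies in a box. The sides of this box are the intervals whose endpoints appear in (4), and $(0,1)$ when $m_j=0$. Given the record, (6) is uniform on the same box. Thus $(U_j)$ and $(U_j^*)$ have the same law. ∎

Define
$$Z_j=\Phi^{-1}(U_j),\qquad Q_x=\sum_iZ_{(x,i)}^2,\qquad Q=\sum_xQ_x .$$
The $Q_x$ are independent $\chi^2_{r_x}$ variables, and $Q$ is $\chi^2_r$.

## 3. Main Results

**Theorem 1.** *There is an absolute constant $C$ such that, for every source, every $n$, all non-random weights $c_x\in[-1,1]$ and all $t\ge0$,*
$$\Pr\Big\{\Big|\sum_xc_x(\Lambda_{n,x}-Q_x)\Big|>C(R_n+\lambda+t)\Big\}\le e^{-t}. \tag{7}$$
*In particular, $|\Lambda_n-Q|\le C(R_n+\lambda+t)$ with probability at least $1-e^{-t}$.*

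*Proof.* See Section 4. ∎

We next bound the distance between the distribution functions,
$$D_n\triangleq\sup_u\big|\Pr\{\Lambda_n\le u\}-\Pr\{\chi_r^2\le u\}\big| .$$

**Corollary 1.** *For every source and every $y>0$,*
$$D_n\le\Pr\{R_n>y\}+\min\Big\{4\sqrt y,\ C\,\frac{y+\lambda}{\sqrt r}\Big\}. \tag{8}$$

*Proof.* The second bound is trivial for $r=1$. For $r\ge2$, the density of $Q$ is at most $C/\sqrt r$, so it follows from Theorem 1 with $t=\lambda$. The explicit bound is proved in Appendix C. ∎

For an irreducible source, let $\pi_e$ be the stationary frequency of the edge $e$, and put $S=\sum_e1/\pi_e$. Let $H$ be the largest expected time needed to traverse a given edge from a given state.

**Corollary 2.** *For an irreducible source with any initial law, $H\le S$ and*
$$D_n\le\min\Big\{4\sqrt{\frac{2S}n},\ C\,\frac{S/n+\lambda}{\sqrt r}\Big\}+\frac43|\mathcal E|\,e^{-n/(12H)} .$$
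*For independent samples, $D_n\le7\sqrt{S/n}$.*

*Proof.* See Appendix D. ∎

Since $H\le S$, the expected counts $n\pi_e$ alone control the error, whatever the spectral gap. In the next two results the source may change with $n$.

**Proposition 1 (High-dimensional analysis).**

(a) *If $R_n/\sqrt r\to0$ in probability, then $D_n\to0$.*

(b) *Fit the model of order $k\ge0$ to independent uniform symbols from an alphabet of size $A\ge2$. Suppose that $r=A^k(A-1)\to\infty$ and $n\ge r\log^3r$. Then $D_n\to0$ if and only if $r^{3/2}/n\to0$.*

*Proof.* For (a), choose $y=o(\sqrt r)$ with $\Pr\{R_n>y\}\to0$. Apply the first bound in (8) along subsequences where $r$ is bounded, and the second where $r\to\infty$. Part (b) is proved in Appendix E. ∎

Finally, we consider composite hypotheses. All likelihoods are conditional on the first $k$ symbols.

**Theorem 2.** *Consider chains of order $k$ with positive transition probabilities and dimension $r\to\infty$. Suppose that the counts $N_w$ of the blocks of length $k+1$ satisfy*
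$$\Pr\Big\{\min_wN_w\ge2\Big\}\to1,\qquad \sum_w\frac1{N_w}=o_P(\sqrt r).$$
*Then $\sup_u|\Pr\{\Delta_n\le u\}-\Pr\{\chi^2_\nu\le u\}|\to0$ in each of the following cases.*

(a) **Order.** *The chain has $A$ symbols and is of order $k_0<k$. The statistic $\Delta_n$ is the LLR of order $k_0$ within order $k$, and $\nu=(A^k-A^{k_0})(A-1)$.*

(b) **Directed information.** *The chain is a pair $(X_t,Y_t)$ on alphabets of sizes $A,B\ge2$, with $A^{k+1}\to\infty$. The law of $Y_t$ given the past and $X_t$ depends only on $Y_{t-k}^{t-1}$. The statistic is $\Delta_n=2n\hat I_n$, where $\hat I_n$ is the plug-in estimate of $I(Y_t;X_{t-k}^t\mid Y_{t-k}^{t-1})$, and $\nu=(A^{k+1}-1)B^k(B-1)$.*

*Proof.* See Appendix F. ∎

## 4. Proof of Theorem 1

We expand $Z_j^2-s_j^2$ and find that its leading term is linear in $\ell_j$. We then bound linear forms in $\ell=(\ell_j)$, first with fixed coefficients and then with coefficients that depend on $\tau$.

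### 4.1. Preliminaries

Let $\psi(u)=\log\cosh(u/2)$, which is of order $\min\{u^2,|u|\}$.

**Lemma 3.** *For a regular switch, with the index $j$ omitted,*
$$|Z^2-s^2|\le2|\ell|+2\rho\le2\sqrt\rho\,|s|+\rho s^2+2\rho, \tag{9}$$
$$Z^2-s^2=\ell\Big[(q-\tau)(2V-1)-\frac{q-p}6-\Big(\tau-\frac12\Big)\Big]+O\big(\rho+\psi(\ell)\big). \tag{10}$$

*Proof.* See Appendix B. ∎

Call a random variable $W$ *controlled* if $\Pr\{|W|>C(R_n+\lambda+t)\}\le e^{-t}$ for all $t\ge0$. A sum of a bounded number of controlled variables is controlled. By Markov's inequality, $W$ is controlled if, for an absolute $c>0$ and both signs,
$$\mathbb E\,e^{\pm cW-CR_n}\le e^{C\lambda}.$$

### 4.2. Linear Forms with Fixed Coefficients

**Lemma 4.** *For every non-random $h\in[-\frac34,\frac34]^r$,*
$$\mathbb E\,e^{\langle h,\ell\rangle-18R_n}\le\tfrac43. \tag{11}$$
*If a probability measure $\eta_\sigma$ on this cube is assigned to each type, and $\sigma$ denotes the realized type, then*
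$$\mathbb E\Big[e^{-20R_n}\int e^{\langle h,\ell\rangle}\,\eta_\sigma(dh)\Big]\le\tfrac43e^\lambda. \tag{12}$$

*Proof.* Consider a regular switch, and put $a'=a+1-\tau$ and $b'=b+\tau$. The recurrences of the incomplete beta function are
$$G(\alpha+1,\beta)-G(\alpha,\beta)=\frac{\Gamma(\alpha+\beta)p^\alpha q^\beta}{\Gamma(\alpha+1)\Gamma(\beta)},\qquad G(\alpha,\beta)-G(\alpha,\beta+1)=\frac{\Gamma(\alpha+\beta)p^\alpha q^\beta}{\Gamma(\alpha)\Gamma(\beta+1)} .$$
With $\alpha=a-h$ and $\beta=b+h$, they show that the factor (4) of the $h$-stack is
$$J^h=\frac{\Gamma(m)\,p^{a-h}q^{b+h}}{\Gamma(a'-h)\,\Gamma(b'+h)} .$$

By the mean value theorem, $\log\Gamma(a')-\log\Gamma(a'-h)=h(\log\Gamma)'(u)$ for some $u\ge a/4$ with $|u-a|\le2$. Since $|(\log\Gamma)'(u)-\log u|\le1/u$, this differs from $h\log a$ by at most $9/a$. The same argument applies to $b$. Therefore
$$J^h/J^0\ge e^{h\ell-9\rho}.$$

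Now give switch $j$, independently of the others, a 0-stack with probability $e^{-\lambda}=1/(4r)$ and an $h_j$-stack otherwise. Compare its factor (4) with that of the source. The ratio is at least $(1-\frac1{4r})e^{h_j\ell_j-9\rho_j}$ at a regular switch, and at least $e^{-\lambda}$ at any switch. There are at most $z$ irregular switches. By (3), the likelihood ratio of the record is thus at least $\frac34e^{\langle h,\ell\rangle-18R_n}$. Its expectation under the source is one, which proves (11).

For (12), write $z(\sigma)$ for the number of zero counts in a type. There are $2r$ choices of the final arc, so
$$\sum_{\sigma'}e^{-\lambda z(\sigma')}\le2r\Big(1+\frac1{4r}\Big)^{2r}\le e^\lambda .$$
The realized type satisfies $e^{-2R_n}\le e^{-\lambda z(\sigma)}$. Hence the left side of (12) is at most
$$\sum_{\sigma'}e^{-\lambda z(\sigma')}\int\mathbb E\,e^{\langle h,\ell\rangle-18R_n}\,\eta_{\sigma'}(dh),$$
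and (11) completes the proof. ∎

### 4.3. Linear Forms Involving the Last Answers

The vector $\tau$ can take exponentially many values in $r$, so a union bound would be too costly. We use its conditional law instead.

**Lemma 5.** *For non-random $c_j\in[-1,1]$, the variable $W=\sum_jc_j(\tau_j-\frac12)\ell_j$ is controlled.*

*Proof.* Let $P_\sigma$ be the probability law on $\mathcal T_\sigma$ proportional to $\prod_{j\text{ regular}}(p_j/q_j)^{\tau_j}$. It depends on the data only through $\sigma$. Let $\bar\tau$ be its mean.

For the source, the factor (4) is the binomial probability of $a$, multiplied by $a/m$ if $\tau=1$ and by $b/m$ if $\tau=0$. Let $\mathcal G$ be generated by the counts and the final arc. By Lemma 1, the conditional law of $\tau$ given $\mathcal G$ is
$$\frac{P_\sigma(\tau)\,e^{\langle\tau-\frac12,\ell\rangle}}{\Pi},\qquad \Pi=\sum_\tau P_\sigma(\tau)\,e^{\langle\tau-\frac12,\ell\rangle}.$$
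It follows that $\mathbb E[e^{\pm W/2}\mid\mathcal G]=\Pi_\pm/\Pi$, where
$$\Pi_\pm=\sum_\tau P_\sigma(\tau)\exp\Big\{\sum_j\big(1\pm\tfrac{c_j}2\big)\big(\tau_j-\tfrac12\big)\ell_j\Big\}.$$
Jensen's inequality gives $1/\Pi\le e^{\langle\frac12-\bar\tau,\ell\rangle}$. Therefore
$$\mathbb E[e^{\pm W/4}\mid\mathcal G]\le\sqrt{\Pi_\pm/\Pi}\le\tfrac12\Pi_\pm+\tfrac12e^{\langle\frac12-\bar\tau,\ell\rangle}.$$
Both $\Pi_\pm$ and the last exponential are integrals of the form in (12), since all their coefficients lie in $[-\frac34,\frac34]$. As $R_n$ is $\mathcal G$-measurable, we obtain $\mathbb E\,e^{\pm W/4-20R_n}\le\frac43e^\lambda$. ∎

### 4.4. Completion of the Proof

Put $\xi_j=-2\log\min\{U_j,1-U_j\}$. The Gaussian tail bound gives $Z_j^2\le\xi_j$. The binomial Chernoff bound and the last assertion of Lemma 2 give $s_j^2\le\xi_j$. Thus $|Z_j^2-s_j^2|\le\xi_j$ at every switch.

Let $c_j=c_x$ for $j=(x,i)$. By (3) and (10),
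$$\sum_xc_x(Q_x-\Lambda_{n,x})=W_1-W_2-W_3+O(R_n+W_4+W_5),$$
where
$$W_1=\sum_jc_j(q_j-\tau_j)(2V_j-1)\ell_j,\qquad W_2=\sum_jc_j\frac{q_j-p_j}6\,\ell_j,$$
$$W_3=\sum_jc_j\big(\tau_j-\tfrac12\big)\ell_j,\qquad W_4=\sum_j\psi(\ell_j),\qquad W_5=\sum_{j\text{ irregular}}\xi_j .$$

The variable $W_2$ is controlled by (11), and $W_3$ by Lemma 5. Averaging (11) over $h\in\{-\frac12,\frac12\}^r$ gives $\mathbb E\,e^{W_4-18R_n}\le\frac43$, so the nonnegative variable $W_4$ is controlled.

Given the record, the coefficients of $\ell_j$ in $W_1$ are independent, centered and bounded by one. The conditional expectation of $e^{\pm W_1/2}$ is therefore at most $\prod_j\cosh(\ell_j/2)=e^{W_4}$. So $W_1$ is controlled.

Finally, $\mathbb E\,e^{\xi_j/4}=2\sqrt2$. Using (3) and summing over all candidates $I$ for the set of irregular switches,
$$\mathbb E\,e^{W_5/4-2R_n}\le\sum_I\ \prod_{j\in I}e^{-\lambda}\,\mathbb E\,e^{\xi_j/4}=\Big(1+\frac{2\sqrt2}{4r}\Big)^r\le e .$$
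Hence $W_5$ is controlled, and (7) follows. The constants do not depend on the initial state, so the conditioning on it can be removed. ∎

## 5. Discussion and Final Remarks

### 5.1. Independent Samples

For the distribution $(0.4,0.6)$ considered in [1], Corollary 2 gives $D_n\le14.3/\sqrt n$. The Berry–Esseen term of the bound in [1] is by itself about $425/\sqrt n$.

The order $n^{-1/2}$ cannot be improved for $r=1$: for a fair coin and even $n$, $\Lambda_n$ has an atom of that order at zero. For larger fixed $r$, faster rates with unspecified constants are known [8], and we do not claim the best rate in $n$ for each fixed source.

### 5.2. Slow or Absent Mixing

Consider a nearest-neighbor walk with fixed nonzero drift on a cycle of odd length $k$. Here $r=k$, $S=O(k^2)$ and $H=O(k)$. By Corollary 2, the $\chi^2$ approximation holds for $n\gg k^{3/2}$, although the mixing time is of order $k^2$.

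Next, consider the symmetric walk on $[0:k]$, started and reflected at $0$ and absorbed at $k$. The total number of steps from $x$ to $x-1$ is geometric with mean $k-x$, and there is exactly one more step from $x-1$ to $x$. The counts therefore do not concentrate. Nevertheless, if $n/k^2\to\infty$, absorption occurs with probability tending to one and $R_n=O_P(\log^2k)$. Theorem 1 then gives $\Lambda_n=Q+O_P(\log^2k)$, while $Q$ fluctuates on the scale $\sqrt k$.

### 5.3. Conclusion

The reciprocals of the observed counts control the accuracy of Wilks' approximation for every finite Markov chain. Dependence does not raise the threshold $r^{3/2}$ for balanced counts.

Several questions remain. We have not computed the constant in Theorem 1, and we do not know whether the weight $\lambda$ given to empty cells can be replaced by a constant. The converse is proved only for uniform symbols. Theorem 2 treats two composite problems, and a mixing-free result for arbitrary constraints on the rows would need a further argument.

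## Appendix A. Proof of Lemma 1

Fix possible counts and a final arc $f$, which leaves a switch $u$. Let $\mathcal T_\sigma$ consist of the choices of one arc of positive count at each consulted switch such that $f$ is chosen at $u$ and the chosen arcs lead from every consulted switch to $u$. This set depends only on $\sigma$.

The last answers of a walk belong to $\mathcal T_\sigma$, because the time of last consultation increases along the chosen arcs until $u$ is reached. The conditions on the cards in (ii) are clearly necessary.

Conversely, take $\tau\in\mathcal T_\sigma$ and stacks that meet those conditions. Keep the first $m_j$ cards at each $j\ne u$ and the first $m_u-1$ cards at $u$. Run the walk, ignoring the stopping rule, until it lacks a card. The kept cards have the arc counts of a walk from the initial switch to $u$. Hence the walk can lack a card only at $u$, and the unused arcs then have equal in-degree and out-degree at every switch.

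Suppose that some $j\ne u$ has an unused card. Then its last card $\tau_j$ is unused, so the switch to which that arc points also has an unused card. Following the chosen arcs, we find an unused card at $u$, a contradiction.

All kept cards are therefore used, and the next card is $f$. By monotonicity, the stopping rule is not met before $f$, and it is met just after $f$. The stacks thus produce the record, which proves both (i) and (ii). ∎

## Appendix B. Proof of Lemma 3

*Proof of (9).* For real $x\in[0,m]$, let $s(x)=\operatorname{sgn}(x-mp)\sqrt{2m\,\mathrm{kl}(x/m,p)}$. The inequality of Alfers and Dinges, in the form proved by Zubkov and Serov [19], states that
$$\Phi(s(i))\le F^0(m,i)\le\Phi(s(i+1)),\qquad 0\le i<m .$$
(The two bounds involving $s(0)$ and $s(m)$ follow from $\Phi(-v)\le e^{-v^2/2}$ for $v\ge0$.) By Lemma 2, $Z=s(x)$ for some $x$ with $|x-a|\le1$. Moreover,
$$\tfrac12\big(s(x)^2-s^2\big)=(x-a)\ell+m\,\mathrm{kl}(x/m,a/m),\qquad 0\le m\,\mathrm{kl}(x/m,a/m)\le(x-a)^2\rho .$$
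This proves the first inequality in (9).

Define
$$p(u)=\frac{ae^{-u}}{b+ae^{-u}},\qquad K(u)=m\,\mathrm{kl}(a/m,p(u)).$$
Then $p(\ell)=p$, $K(\ell)=s^2/2$, $K(0)=K'(0)=0$ and $K''(u)=mp(u)(1-p(u))$. In particular, $K''(0)=1/\rho$, and both $|K'''|$ and $|K''''|$ are at most $K''$. Hence
$$e^{-|u|}\le\rho K''(u)\le e^{|u|}. \tag{B.1}$$
Integrating twice,
$$\rho s^2/2\ge|\ell|-1+e^{-|\ell|}\ge(1-e^{-|\ell|})^2/2 .$$
Therefore $|\ell|\le\rho s^2/2+\sqrt\rho\,|s|$, which completes (9).

*Proof of (10).* Fix a small absolute constant $c_0$. If $\rho>c_0$ or $|\ell|>c_0$, then $|\ell|=O(\rho+\psi(\ell))$, and (10) follows from (9). We may thus assume that $\rho,|\ell|\le c_0$.

Let $w=\binom ma(a/m)^a(b/m)^b$. By Stirling's formula, $w=\sqrt{\rho/(2\pi)}\,(1+O(\rho))$. Substituting $p(u)$ in the beta integral gives
$$F^0(m-1,a-1)=G(a,b)=\frac w\rho\int_{-\infty}^\ell e^{-K(u)}\,du .$$
As in [19, 20], change variables to $v=\operatorname{sgn}(u)\sqrt{2K(u)}$. Then
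$$G(a,b)=(1+O(\rho))\int_{-\infty}^s\phi(v)\,\omega(v)\,dv,\qquad \omega(v)=\frac{\sqrt\rho\,v}{\rho K'(u)} .$$

Put $\delta=(b-a)/m$. For $|u|\le1$, Taylor's formula gives
$$\sqrt\rho\,v=u-\delta u^2/6+O(|u|^3),\qquad \rho K'(u)=u-\delta u^2/2+O(|u|^3),$$
and by (B.1) both quantities are comparable to $u$. For $|u|\ge1$, (B.1) bounds both away from zero. Consequently, for all $v$,
$$\omega(v)=1+\delta\sqrt\rho\,v/3+O(\rho v^2).$$
We integrate this directly if $s\le0$, and use the complementary integral for $1-G(a,b)$ if $s>0$. In both cases
$$G(a,b)=\Phi(s)+\phi(s)\big[-\delta\sqrt\rho/3+O(\rho(1+|s|))\big].$$

The binomial probability in (6) equals $we^{-s^2/2}=\sqrt\rho\,\phi(s)(1+O(\rho))$. With $\gamma=(b/m-\tau)V-\delta/3$, we obtain
$$\int_0^{Z-s}e^{-sx-x^2/2}\,dx=\frac{\Phi(Z)-\Phi(s)}{\phi(s)}=\sqrt\rho\,\gamma+O(\rho(1+|s|)).$$
Since $\sqrt\rho\,s=\ell+O(\ell^2)$, the quantity $\sqrt\rho\,(1+|s|)$ is small when $c_0$ is small. The right side is then $O(\sqrt\rho)$, and the integrand is $1+O(\sqrt\rho\,(1+|s|))$ for $x=O(\sqrt\rho)$. As the integral is increasing in its upper limit,
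$$Z-s=\sqrt\rho\,\gamma+O(\rho(1+|s|)).$$
Thus $Z^2-s^2=2\ell\gamma+O(\rho+\ell^2)$. Finally, $b/m=q+O(|\ell|)$, so $2\gamma$ equals the bracket in (10) up to $O(|\ell|)$. ∎

## Appendix C. The Explicit Bound in Corollary 1

We may assume that $y\le1/16$. Put $\epsilon=\sqrt{2y}$. On $\{R_n\le y\}$, all switches are regular, $\rho_j\le1/16$ and $\sum_j\rho_j\le\epsilon^2$. From (9) and $2|s_j|\le1+s_j^2$ we get $s_j^2\le\frac32Z_j^2+1$. Summing (9) and applying the Cauchy–Schwarz inequality,
$$|Q-\Lambda_n|\le2\epsilon\sqrt{\Lambda_n}+3\epsilon^2+\zeta Q,\qquad \zeta=3y\max_jZ_j^2/Q\le\tfrac3{16}.$$
It follows that
$$\sqrt{(1-\zeta)Q}-3\epsilon\le\sqrt{\Lambda_n}\le\sqrt{(1+\zeta)Q}+3\epsilon .$$

The variable $\zeta$ depends only on the direction of $(Z_j)$, so it is independent of $Q$. Since $\mathbb E\sum_jZ_j^4/Q^2=3/(r+2)$, we have $\mathbb E\zeta\le3y\sqrt{3/r}$. By Stirling's formula, the density of $\log Q$ is at most $\sqrt{r/(4\pi)}$. As $|\log(1\pm\zeta)|\le\frac{16}{13}\zeta$, the factors $1\pm\zeta$ change the cdf by at most $2y\le\sqrt y/2$.

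The maximal density of $\sqrt Q$ is $\sqrt2\,(u/e)^u/\Gamma(u+\frac12)$, with $u=(r-1)/2$. It decreases in $u$ because $(\log\Gamma)'(u+\frac12)>\log u$, so it is at most $\sqrt{2/\pi}$. The shift $3\epsilon$ therefore costs at most $6\sqrt{y/\pi}$. The bound follows since $6/\sqrt\pi+1/2<4$. ∎

## Appendix D. Proof of Corollary 2

Let $T$ be the time of the first traversal of $e$. From the head of $e$, its mean is $1/\pi_e$ by Kac's formula. From the tail of $e$, its mean is no larger, since the walk must pass through the tail first. Summing along a path of distinct edges gives $H\le S$.

We have $T^i\le i\sum_{0\le t<T}(T-t)^{i-1}$. The Markov property and induction give $\mathbb E_xT^i\le i!\,H^{i-1}\mathbb E_xT$, and hence
$$\mathbb E_xe^{T/(4H)}\le1+\frac{\mathbb E_xT}{3H}.$$
If $N_e<n\pi_e/2$, then the first traversal and the next $\lceil n\pi_e/2\rceil-1$ returns take more than $n$ steps in total. By Markov's inequality, this has probability at most $\frac43e^{n/(6H)-n/(4H)}$. Therefore
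$$\Pr\{R_n>2S/n\}\le\tfrac43|\mathcal E|\,e^{-n/(12H)}, \tag{D.1}$$
and we apply (8).

For independent samples, $\Pr\{N_e<n\pi_e/2\}\le e^{-n\pi_e/8}\le3/(n\pi_e)$. This gives $D_n\le4\sqrt{2S/n}+3S/n$, which together with $D_n\le1$ implies the claim. ∎

## Appendix E. Proof of Proposition 1(b)

Here $S=A^{2k+2}$ lies between $r^2$ and $4r^2$. Considering disjoint blocks gives $H\le(k+1)A^{k+1}=O(r\log r)$. Sufficiency thus follows from Corollary 2.

For necessity we compute the mean of $\Lambda_n$. Let $N_w$ count the occurrences of a word $w$ of length $l\in\{k,k+1\}$ at $n$ consecutive positions. Put $\mu=nA^{-l}$ and $\Psi_l=\sum_wg(N_w,\mu)$. Then $\Lambda_n=\Psi_{k+1}-\Psi_k$, with $\Psi_0=0$.

Let $d(w)\in[1:l]$ be the least period of $w$. The cumulants of $N_w$ satisfy
$$\kappa_i(N_w)=\mu\big(1+O(A^{-d(w)/2})\big),\qquad i\le6. \tag{E.1}$$
To see this, expand $\kappa_i$ into joint cumulants of occurrence indicators. These vanish unless successive positions are less than $l$ apart. Each of the $O(nl^5)$ remaining terms is the probability of joint occurrence plus $O(A^{-2l})$. The probabilities with all positions equal sum to $\mu$. If the positions span a distance $d\ge1$, the probability is at most $A^{-l-d}$, and it is zero for $d<d(w)$. There are $O(nd^5)$ such tuples, which proves (E.1).

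Two distinct windows agree with probability exactly $A^{-l}$. Hence $\sum_w\kappa_2(N_w)/\mu=A^l-1$, as in Good's serial test [21]. At most $A^d$ words have period $d$, so the average of $A^{-d(w)/2}$ is $O(A^{-l/2})$. With $x=N/\mu-1$, we also have
$$g(N,\mu)=\mu\big[x^2-x^3/3+x^4/6+O(|x|^5)\big].$$
Combining these facts,
$$\mathbb E\Psi_l=A^l-1+\frac{A^{2l}}{6n}\big(1+O(A^{-l/2}+\mu^{-1/2})\big).$$
Therefore
$$\mathbb E\Lambda_n-r=\frac S{6n}\big(1-A^{-2}+o(1)\big)\ge\Big(\frac18-o(1)\Big)\frac Sn. \tag{E.2}$$

Suppose that $\beta=S/n\ge c\sqrt r$ along a subsequence, for some $c>0$. By (D.1) and $R_n\le2r\lambda$, we have $\mathbb ER_n^2=O(\beta^2)$. By Theorem 1, $(\Lambda_n-r)/\beta$ is then bounded in $L^2$, as is $(Q-r)/\beta$. If $D_n\to0$, dominated convergence applied to the difference of their cdfs shows that their means differ by $o(1)$. This contradicts (E.2). ∎

## Appendix F. Proof of Theorem 2

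By passing to subsequences in (a), we may assume either that $A^{k-k_0}\to\infty$, or that $A$ and $k-k_0$ are constant.

**Part (b), and part (a) with $A^{k-k_0}\to\infty$.** We write $\Delta_n=\Lambda^{(1)}-\Lambda^{(0)}$.

In (a), these are the ratios (1) for the orders $k$ and $k_0$. Their dimensions are $r_1=r$ and $r_0=A^{k_0}(A-1)$.

In (b), split each step into the choice of $X_t$ followed by the choice of $Y_t$. This gives a source of the same dimension $r$, observed for $2n$ steps. Let $\Lambda^{(1)}$ be the sum of its row statistics over the states at which $Y_t$ is chosen. These rows have total dimension $r_1=A^{k+1}B^k(B-1)\ge r/2$. Under the hypothesis, $(Y_t)$ is itself a chain of order $k$. Let $\Lambda^{(0)}$ be its ratio (1), of dimension $r_0=B^k(B-1)$.

In both cases $\nu=r_1-r_0$ and $r_0=o(r)$. Every count involved is a sum of counts $N_w$, so the quantity (2) is $o_P(\sqrt r)$ for each of these sources. Theorem 1 gives
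$$\Lambda^{(1)}=\chi^2_{r_1}+o_P(\sqrt r),\qquad \Lambda^{(0)}=r_0+o_P(\sqrt r).$$
Thus $(\Delta_n-\nu)/\sqrt{2\nu}$ is asymptotically standard normal. The same is true of $(\chi^2_\nu-\nu)/\sqrt{2\nu}$, and Pólya's theorem gives the claim.

**Part (a) with $A$ and $k-k_0$ constant.** Constants may now depend on $A$. We use the relation between Markov counts and contingency tables [22]. For a word $w$ of length $i\in[k_0:k-1]$, let $M_{uv}$ be the count of the block $uwv$, and put $\mu_{uv}=M_{u\cdot}M_{\cdot v}/M_{\cdot\cdot}$. Then
$$\Delta_n=\sum_i\Delta^{(i)},\qquad \Delta^{(i)}=\sum_{|w|=i}\Delta_w,\qquad \Delta_w=\sum_{u,v}g(M_{uv},\mu_{uv}).$$

Let $\mathcal F_i$ be generated by the initial state, the margins of all tables of level $i$, and the last edge used out of each state $uw$. The variables $\Delta^{(i')}$ with $i'<i$ are $\mathcal F_i$-measurable. Since $i\ge k_0$, all sequences compatible with $\mathcal F_i$ are equally likely.

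Let $M'$ be $M$ with the last edges removed, which takes at most one unit from each row. By the last-exit argument of Appendix A, the remaining edges out of each state can be ordered freely. The number of sequences with given tables is therefore proportional to $\prod1/M'_{uv}!$. Given $\mathcal F_i$, the tables $M'$ are thus independent hypergeometric tables with fixed margins.

Put $\mu'_{uv}=\mathbb E[M'_{uv}\mid\mathcal F_i]$. If $\mu'_{uv}<1/2$, then $M_{uv}\le1$ with conditional probability at least $1/2$. Hence, with probability tending to one, every $\mu'_{uv}$ is at least $1/2$. On that event $\mu_{uv}=\mu'_{uv}+O(1)$, and $\mu_{uv}$ and $\mu'_{uv}$ are comparable. Summing over all cells of level $i$,
$$\Big(\sum\frac1\mu\Big)^2\le\Big(\sum\frac1M\Big)\Big(\sum\frac M{\mu^2}\Big).$$
The last factor is $O_P(\sum1/\mu)$ by the conditional Markov inequality. So $\sum1/\mu=o_P(\sqrt r)$.

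A hypergeometric variable is a sum of independent Bernoulli variables [23]. Together with its variance formula, this gives the following conditional moments of $\Xi=M_{uv}-\mu_{uv}$:
$$\mathbb E\,\Xi^2=\mu_{uv}\Big(1-\frac{M_{u\cdot}}{M_{\cdot\cdot}}\Big)\Big(1-\frac{M_{\cdot v}}{M_{\cdot\cdot}}\Big)+O(1),\qquad \mathbb E\,\Xi^3=O(\mu_{uv}),\qquad \mathbb E\,\Xi^{2l}=O(\mu_{uv}^l)\quad(l\le4).$$
We also have $0\le g\le2\Xi^2/\mu$ and $g=\Xi^2/\mu-\Xi^3/(3\mu^2)+O(\Xi^4/\mu^3)$. Hence $\Delta_w$ has a bounded conditional fourth moment, and its conditional mean is
$$(A-1)^2+O\Big(\sum_{u,v}1/\mu_{uv}\Big).$$

As $\min_{u,v}\mu_{uv}\to\infty$, the conditional law of $\Delta_w$ tends to $\chi^2_{(A-1)^2}$. This is the classical limit for a table with fixed margins, a case of the combinatorial central limit theorem [24]. The conditional variance then tends to $2(A-1)^2$.

There are $A^i$ tables, a number of order $r$, and $\sum1/\mu=o_P(\sqrt r)$. So $\Delta^{(i)}$ has conditional mean $A^i(A-1)^2+o_P(\sqrt r)$ and conditional variance $2A^i(A-1)^2(1+o_P(1))$. By Lyapunov's theorem, its standardized conditional characteristic function converges in probability to the Gaussian one. Conditioning successively on $\mathcal F_{k-1},\dots,\mathcal F_{k_0}$ shows that the standardized $\Delta^{(i)}$ are asymptotically independent normal variables. Since $\sum_iA^i(A-1)^2=\nu$, the claim follows as before. ∎
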